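# The size of the superadditive dual of an integer semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite superadditive dual of an integer semidefinite packing problem has one variable for each integer matrix between $\mathbf 0$ and the right-hand side $b$ in the semidefinite order. We estimate the largest number $N$ of these variables over all $b$ of order $m$ with eigenvalues at most $k$. For a fixed integer $k\geqslant 200$ congruent to $0$, $\pm1$ or $4$ modulo $8$, we prove that $N=m^{(\theta+o(1))m}$ with $\theta=\frac12+\frac18\lfloor k^2/4\rfloor$. For the other $k\geqslant200$, this exponent is correct to within $16/k^2$. In both cases the dual has only $N^{1+O(1/k)+o(1)}$ superadditivity and monotonicity constraints. When $k\geqslant 200$ is a multiple of $4$, almost every variable is indexed by a matrix that locally looks like a shifted, signed regular tree. The main ingredient is an Alon–Boppana inequality for integer matrices whose support contains a graph of large girth, not necessarily induced.

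**Keywords.** Superadditive duality · Integer semidefinite programming · Lattice points · Ramanujan graphs

## 1 Introduction

Let $A_1,\dots,A_p$ and $b$ be nonzero positive semidefinite (psd) integer matrices of order $m$ with $A_j\preccurlyeq b$, and let $c\in\mathbb R^p$. These data define the packing problem

$$\max\Big\{c^\top x:\ \sum_{j=1}^p x_jA_j\preccurlyeq b,\ x\in\mathbb Z^p_+\Big\}.\tag{ISDP}$$

Ajayi, Gupte, Khademi and Schaefer [AGKS] constructed a strong dual for mixed-integer conic programs that is finite-dimensional for integral data. For (ISDP), its variables are the values of a function $f$ on

$$\mathcal D_b:=\{\beta\in\mathbb Z^{m\times m}\text{ symmetric}:\ \mathbf 0\preccurlyeq\beta\preccurlyeq b\}.$$

The dual minimises $f(b)$ subject to $f(\mathbf 0)=0$, $f(A_j)\geqslant c_j$ and

$$f(\beta)+f(\beta')\leqslant f(\beta+\beta'),\qquad f(\beta)\leqslant f(\beta+\beta')\qquad\text{whenever }\beta,\beta',\beta+\beta'\in\mathcal D_b.\tag{1}$$

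We ask how large this linear program is. Among all $b\preccurlyeq kI$ the largest dual belongs to $b=kI$, so we study

$$N(m,k):=|\mathcal D_{kI}|,\qquad T(m,k):=\big|\{(\beta_1,\beta_2,\beta_3)\in\mathcal D_{kI}^3:\ \beta_1+\beta_2+\beta_3=kI\}\big|.$$

The first number counts the variables, and the second counts each of the two families in (1). Multiples of the identity also arise from the packing transformation of [AGKS, §4.2.1], which adds one to the right-hand side.

Bounding each entry separately gives $N(m,k)\leqslant(k+1)^{m(m+1)/2}$. The Frobenius norm does better. The entries above the diagonal of any $\beta\in\mathcal D_{kI}$ have squares summing to at most $k^2m/8$, and so $N(m,k)\leqslant m^{(k^2/8+o(1))m}$ for fixed $k$.

### 1.1 Our Contributions

For fixed $k\geqslant200$, we show that $N(m,k)$ is roughly the fourth root of the Frobenius bound. We find its exponent exactly for half of the residues of $k$ modulo $8$, and to within $16/k^2$ for the rest. For $k$ divisible by $4$ the exponent is $d/2$, where $d$ is the degree whose Ramanujan bound $2\sqrt{d-1}$ equals $k/2$. In that case we also describe a typical element of $\mathcal D_{kI}$.

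We further show that for large $k$ the dual has few constraints compared with the $N(m,k)^2$ pairs of variables. This is in contrast with linear packing problems.

Our counting estimates remain informative when $k=m^{o(1)}$. We do not determine the asymptotics when $k<200$ or when $k$ is a fixed power of $m$. The results concern the dual as formulated above, and are not lower bounds for other formulations of (ISDP).

### 1.2 Related Work

Remark 2 of [AGKS] mentions that the numbers of dual variables and constraints can be bounded for the semidefinite cone, without stating a bound. De Loera, Marsters, Xu and Zhang [DMXZ24] study how the integer psd matrices are generated. McKee and Smyth classified the symmetric integer matrices of norm at most $2$, which is the case $k=4$ [MS07], and later those of norm less than $2.019$ [MS12]. We know of no earlier determination of the growth rate for a large fixed radius. The analogous problem for Euclidean balls was studied by Mazo and Odlyzko [MO90].

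Our lower bound rests on the signing theorem of Marcus, Spielman and Srivastava [MSS15]. Our upper bound is related to the Alon–Boppana theorem [Nil91] and its irregular and weighted forms [Hoo05, ST18]. The test vectors, which are square roots of non-backtracking walk probabilities, come from Hoory [Hoo05]. Those results concern nonnegative weights, for which additional edges cannot lower the norm. Here additional entries have arbitrary signs, and controlling them is the new step.

We encode a matrix through the greedy spanner of [Alt+93]. Counting by a sparse generating subgraph parallels ideas from combinatorial cost and sofic dimension [Ele07, DKP14].

### 1.3 Background on Signed Graphs

The *support graph* of one or several symmetric matrices joins $u\neq v$ when some $(u,v)$ entry is nonzero. A *signed adjacency matrix* of a graph is a symmetric matrix with entries $\pm1$ on the edges and $0$ elsewhere. The *universal cover* of a connected graph is the tree of non-backtracking walks from a fixed vertex. We use one external result.

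**Theorem 1.1** ([MSS15, Theorem 5.3]). *Every connected graph has a signed adjacency matrix whose largest eigenvalue is at most the spectral radius of the universal cover of the graph.*

A matrix supported on the edges of a bipartite graph has a symmetric spectrum. For bipartite graphs, Theorem 1.1 therefore bounds the norm.

## 2 Main Results and Outline

For integers $m\geqslant k\geqslant200$, let

$$d_k:=1+\tfrac14\big\lfloor k^2/4\big\rfloor,\qquad \varepsilon:=\sqrt{\log k/\log m}.$$

Constants in $O(\cdot)$ are absolute, except in §4.5, where $d$ is fixed.

**Theorem 2.1.** *Let $m\geqslant k\geqslant200$. Put $\gamma_k=0$ if $k\equiv0,\pm1,4\pmod 8$, and $\gamma_k=1/d_k<16/k^2$ otherwise. Then*

$$\frac{d_k}2-\gamma_k-O(k^2\varepsilon)\ \leqslant\ \frac{\log N(m,k)}{m\log m}\ \leqslant\ \frac{d_k}2+O(k^2\varepsilon).$$

In particular, $\log N(m,k)\sim\frac{k^2}{32}\,m\log m$ whenever $k\to\infty$ and $k=m^{o(1)}$.

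**Theorem 2.2.** *For $m\geqslant k\geqslant200$, we have $N(m,k)\leqslant T(m,k)\leqslant N(m,k)^{1+O(1/k+\varepsilon)}$.*

**Theorem 2.3.** *Fix an integer $d\geqslant2501$ and let $m\to\infty$. There are $m^{(d/2+o(1))m}$ symmetric integer matrices of order $m$ and operator norm at most $2\sqrt{d-1}$. A uniformly random such matrix $M$ has the following properties.*

1. *For fixed $r$, with probability $1-o(1)$, all but $o(m)$ vertices $v$ of the support graph have the following property. The principal submatrix of $M$ on the ball of radius $r$ around $v$ is a signed adjacency matrix of a ball of radius $r$ in the $d$-regular tree.*
2. *The empirical eigenvalue distribution of $M$ converges weakly in probability to the Kesten–McKay law, whose density on $|x|\leqslant 2\sqrt{d-1}$ is $\frac{d\sqrt{4(d-1)-x^2}}{2\pi(d^2-x^2)}$.*

When $k\geqslant200$ is a multiple of $4$, Theorem 2.3 with $d=d_k$ describes $\beta-\frac k2I$ for a random $\beta\in\mathcal D_{kI}$.

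**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For real $R\geqslant100$ and $\delta\in\{0,\frac12\}$, let

$$\mathcal M_m:=\{M\in\mathbb R^{m\times m}\text{ symmetric}:\ \|M\|\leqslant R,\ M-\delta I\text{ integral}\},\qquad d:=1+\frac{R^2-\delta^2}4.$$

In a graph, $q_v:=\deg v-1$, and $\bar d$ is the average degree. If all degrees are at least $3$, we define

$$\zeta:=\frac{\sum_v\deg v\,\sqrt{q_v}}{\sum_v\deg v}\ \geqslant\ \sqrt{\bar d-1}.\tag{2}$$

The inequality is Jensen's, since $x\sqrt{x-1}$ has positive second derivative for $x\geqslant2$. Throughout, $L\geqslant100$ is an integer.

### 2.1 Outline of our Proofs

Choose a maximal subgraph of large girth in the support graph of a matrix. Specifying this subgraph takes about $m$ choices per edge. Every other nonzero entry joins nearby vertices of the subgraph and is much cheaper to specify. The upper bound thus reduces to showing that the subgraph has average degree at most about $d$.

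For this we build a psd test matrix from the subgraph and pair it with $M^2$. The entries outside the subgraph contribute a linear term of either sign and a nonnegative quadratic term. We prove that the test matrix is uniformly positive definite on sparse vectors. Since the entries are integers, the quadratic term then outweighs the linear one.

The lower bound applies Theorem 1.1 to all lifts of one bipartite graph.

**Comparison to Linear Packing.** For the orthant $\mathbb R^m_+$ and right-hand side $k\mathbf 1$, the dual has $N=(k+1)^m$ variables. It has $\binom{k+2}2^m\geqslant N^{2-1/\log_2(k+1)}$ constraints of each type in (1). That exponent tends to $2$ as $k$ grows, whereas the exponent in Theorem 2.2 tends to $1$ if also $k=m^{o(1)}$.

## 3 Test Matrix

In this section $F$ is a nonempty graph of girth greater than $4L$ with a sign $\pm1$ on each edge. We assume that

$$q\leqslant q_v\leqslant\kappa^2q\quad\text{for all }v,\qquad\text{where }q\geqslant2,\ \kappa\geqslant1.$$

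Every non-backtracking walk of length at most $2L$ is the unique geodesic between its ends $w,w'$. Let $\sigma(w,w')$ be the product of its signs. Define

$$\Phi(o,w):=\sigma(o,w)\prod_xq_x^{-1/2}\qquad\text{if }1\leqslant\operatorname{dist}(o,w)\leqslant L,$$

where $x$ runs over the interior vertices of the geodesic, and $\Phi(o,w):=0$ otherwise. The *test matrix* is $W:=\Phi^\top\Phi/L\succcurlyeq\mathbf 0$.

Fix a vertex $w$, an edge at $w$ and $1\leqslant r\leqslant L$. Summing over the vertices $o$ at distance $r$ whose geodesic from $w$ starts with that edge, induction on $r$ gives

$$\sum_o\Phi(o,w)^2=1.\tag{3}$$

Hence $W(w,w)=\deg w$. Entries of $W$ at distance greater than $2L$ vanish. The next lemma describes the others.

**Lemma 3.1.** *Let $\ell=\operatorname{dist}(w,w')\in[1,2L]$. The number $\sigma(w,w')W(w,w')$ is nonnegative and independent of the signs. Moreover:*

1. *If $\ell=1$, then $|W(w,w')|=(1-1/L)(\sqrt{q_w}+\sqrt{q_{w'}})$.*
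2. *If $\ell=2$ and $x$ is the middle vertex, then*
$$|W(w,w')|\geqslant\Big(1-\frac2L\Big)\Big(\frac{\sqrt{q_w}+\sqrt{q_{w'}}}{\sqrt{q_x}}+\frac{q_x-1}{q_x}\Big).$$
3. *If $\ell\geqslant2$, then $|W(w,w')|\leqslant(2\kappa+\ell-1)\,q^{1-\ell/2}$, and this bound decreases in $\ell$.*

*Proof.* Let $w=x_0,\dots,x_\ell=w'$ be the geodesic, and put $P=\prod_{0<i<\ell}q_{x_i}^{-1/2}$. Suppose $\Phi(o,w)\Phi(o,w')\neq0$. The geodesics from $o$ to $w$ and $w'$ form a tree. They agree for $r\geqslant0$ steps and then separate at some $x_i$, so the product has sign $\sigma(w,w')$.

The possible values of $r$ are those with $r\leqslant L-\max\{i,\ell-i\}$, except that $r=0$ is excluded for $i\in\{0,\ell\}$. For $r=0$ the product has modulus $P\sqrt{q_{x_i}}$. For $r\geqslant1$ it has modulus $Pq_{x_i}^{-1/2}\Phi(o,x_i)^2$. By (3), the sum of these moduli for fixed $i$ and $r\geqslant1$ is

$$P\sqrt{q_{x_i}}\quad\text{if }i\in\{0,\ell\},\qquad\qquad P\,\frac{q_{x_i}-1}{\sqrt{q_{x_i}}}\quad\text{otherwise}.$$

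Summing over $1\leqslant r\leqslant L-\ell$ gives parts 1 and 2.

Each $i$ admits at most $L$ values of $r$, so $|W(w,w')|\leqslant\sum_iP\sqrt{q_{x_i}}$. The two end terms are at most $\kappa q^{1-\ell/2}$ each, and the others are at most $q^{1-\ell/2}$. The resulting bound decreases because $(2\kappa+\ell)/(2\kappa+\ell-1)\leqslant4/3<\sqrt q$. □

Let $W_0$ be the average of the test matrices for the given signs and for their negatives. It is psd, agrees with $W$ at even distances and vanishes at odd distances. For $\kappa=3$, Lemma 3.1 gives

$$|W_0(w,w')|\leqslant7\ \text{ at distance }2,\qquad|W_0(w,w')|\leqslant9/q\ \text{ at every other positive distance}.\tag{4}$$

We now show that $W_0$ is well conditioned from below on sparse vectors.

**Lemma 3.2.** *Suppose $R\geqslant100$, $q=R^2/9$, $\kappa=3$ and $2L\geqslant R^2$. Every vector $y$ with at most $R^2$ nonzero entries satisfies $y^\top W_0y\geqslant300\|y\|^2$.*

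*Proof.* We begin with vectors on a single neighbourhood.

**Claim 1.** *If $z$ is supported on the neighbours of a vertex $x$, then $z^\top W_0z\geqslant0.98(q-2)\|z\|^2$.*

*Proof of Claim.* Put $\tilde z_w=\sigma(w,x)z_w$, and consider the following matrix indexed by the neighbours of $x$:

$$Q:=\operatorname{diag}\big(q_w^{1/2}-q_x^{-1/2}\big)+q_x^{-1/2}\mathbf 1\mathbf 1^\top\ \succcurlyeq\ (q^{1/2}-q^{-1/2})I.$$

Let $w$ be a neighbour of $x$, and let $o$ be at distance $r\in[1,L-2]$ from $w$ along a geodesic avoiding $x$. The definition of $\Phi$ gives

$$(\Phi z)_o=\sigma(w,x)\,\Phi(o,w)\,q_w^{-1/2}(Q\tilde z)_w.$$

By (3), the squares of these numbers sum to $(Q\tilde z)_w^2$ for each $w$ and $r$. Different pairs $(w,r)$ involve different vertices $o$. Hence

$$z^\top W_0z=z^\top Wz\geqslant(1-2/L)\|Q\tilde z\|^2\geqslant0.98(q-2)\|z\|^2.\qquad□$$

Let $S$ be the support of $y$. Form a bipartite graph $H$ between $S$ and a disjoint copy of $V(F)$, joining $w\in S$ to the copies of its neighbours. A cycle of $H$ would have length at most $2|S|\leqslant4L$, and would map to a closed non-backtracking walk of $F$. So $H$ is a forest. Root each component at a copied vertex, and partition $S$ into classes with a common parent.

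Write the principal submatrix of $W_0$ on $S$ as $U_1+U_2+U_3$. Here $U_1$ holds the entries within classes, $U_2$ holds the remaining entries at distance $2$, and $U_3$ holds the rest. Claim 1 gives $U_1\succcurlyeq0.98(q-2)I$, and (4) gives $\|U_3\|\leqslant9|S|/q\leqslant81$.

If two elements of different classes have a common neighbour, then one is the grandparent of the other in $H$. Thus $U_2$ is supported on the edges of a forest on $S$. Its spectrum is symmetric, so $2\|U_2\|^2\leqslant\|U_2\|_F^2\leqslant2\cdot49|S|$, and $\|U_2\|\leqslant7R$. Finally,

$$0.98(R^2/9-2)-7R-81\geqslant300\qquad\text{for }R\geqslant100.\qquad□$$

## 4 Upper and Lower Bounds

### 4.1 An Alon–Boppana Inequality for Integer Matrices

**Proposition 4.1.** *Let $M\in\mathcal M_n$. Let $F$ be a spanning subgraph of its support graph with girth greater than $4L$ and minimum degree at least $R^2/9+1$. Write $M=B+D+Y$, where $B$ is the adjacency matrix of $F$ with the signs of $M$, and $D$ is diagonal with $D_{vv}=\delta\operatorname{sign}M_{vv}$. With degrees and $\zeta$ taken in $F$,*

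$$(1-2/L)\,\zeta^2\leqslant d+400.\tag{5a}$$

*If $2L\geqslant R^2$, then*

$$(1-2/L)\,\zeta^2+\frac{\|Y\|_F^2}{\sum_v\deg v}\leqslant d-1.\tag{5b}$$

*Proof.* Columns of $M$ have squared norm at most $R^2$, so $\deg v\leqslant R^2$. Section 3 therefore applies with $q=R^2/9$, $\kappa=3$ and the signs of $B$.

The matrix $Y$ is integral, and each of its entries lies between $0$ and the corresponding entry of $M$. Fix $v$, and let $t$ and $y$ be the $v$th columns of $B+D$ and $Y$. Integrality gives

$$|\operatorname{supp}y|\leqslant\|y\|_1\leqslant\|y\|^2\leqslant R^2.$$

We estimate the three terms of $(t+y)^\top W_0(t+y)$.

For distinct neighbours $u,u'$ of $v$ we have $t_ut_{u'}=\sigma(u,u')$, and also $W_0(u,v)=0$. Part 2 of Lemma 3.1 yields

$$\begin{aligned}t^\top W_0t&=\delta^2\deg v+\sum_{u\sim v}(q_u+1)+\sum_{u\neq u'}|W(u,u')|\\&\geqslant\delta^2\deg v+(1-2/L)\sum_{u\sim v}\big(q_u+1+2\sqrt{q_uq_v}+q_v-1\big)\\&=\delta^2\deg v+(1-2/L)\sum_{u\sim v}\big(\sqrt{q_u}+\sqrt{q_v}\big)^2.\end{aligned}$$

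Next consider $y^\top W_0t$. If $w$ is $v$ or a neighbour of $v$, the same sign rule shows that $(W_0t)_w$ is a nonnegative multiple of $t_w$. Hence $y_w(W_0t)_w\geqslant0$. Any other $w$ is at distance exactly $2$ from at most one vertex of the closed neighbourhood of $v$, because of the girth. For such $w$, (4) gives

$$|(W_0t)_w|\leqslant7+9(R^2+1)/q\leqslant89.$$

It follows that $2y^\top W_0t\geqslant-178\|y\|_1\geqslant-178\|y\|^2$.

Lastly, $y^\top W_0y\geqslant\lambda\|y\|^2$. Here we may always take $\lambda=0$, and Lemma 3.2 allows $\lambda=300$ when $2L\geqslant R^2$.

Now sum over $v$, and put $E=\sum_v\deg v=\operatorname{tr}W_0$. The mean of $\sqrt{q_u}+\sqrt{q_v}$ over the $E$ ordered adjacent pairs is $2\zeta$. By the Cauchy–Schwarz inequality,

$$R^2E\geqslant\operatorname{tr}(M^2W_0)\geqslant\delta^2E+4(1-2/L)\zeta^2E+(\lambda-178)\|Y\|_F^2.$$

Since $R^2-\delta^2=4(d-1)$, the choice $\lambda=300$ gives (5b). The choice $\lambda=0$ gives (5a), because $\|Y\|_F^2\leqslant nR^2\leqslant9E$. □

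To remove the degree assumption, we repeatedly delete vertices of degree less than $q+1$, and call what remains the *$q$-core*. If $F$ has $m$ vertices and its $q$-core has $n$ vertices and average degree $\bar d$, then

$$|E(F)|\leqslant\tfrac12\bar dn+(q+1)(m-n),\tag{6}$$

where the first term is $0$ for an empty core.

**Corollary 4.2.** *For $M\in\mathcal M_m$, every subgraph of its support graph with girth greater than $4L$ has at most $(d/2+O(R^2/L))\,m$ edges.*

*Proof.* Take $q=R^2/9$, so that $q+1<d/2$. If the $q$-core is nonempty, apply Proposition 4.1 to the principal submatrix of $M$ on it. Use (5b) if $2L\geqslant R^2$. Otherwise use (5a), where now $401=O(R^2/L)$. In both cases (2) gives $\bar d\leqslant d+O(R^2/L)$, and (6) finishes the proof. □

### 4.2 Encoding by a Skeleton

A *skeleton* of one or several matrices is an edge-maximal spanning subgraph of their support graph with girth greater than $4L$.

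**Lemma 4.3.** *Let $\Delta\geqslant2$ be an integer and $s\in\{1,3\}$. Consider the $s$-tuples of symmetric integer matrices of order $m$ whose $v$th rows have total $\ell_1$-norm at most $\Delta$, for every $v$. At most $m^{\tau m}\exp(O(Lm\Delta\log\Delta))$ of these tuples have a skeleton with at most $\tau m$ edges.*

*Proof.* The number of graphs on $m$ labelled vertices with at most $\tau m$ edges is at most

$$m^{\tau m}\sum_Fm^{-|E(F)|}=m^{\tau m}(1+1/m)^{\binom m2}\leqslant m^{\tau m}e^{m/2},$$

where the sum is over all graphs on these vertices.

Fix a skeleton. By maximality, the $v$th rows are supported in its ball of radius $4L$ around $v$, which has at most $\Delta^{4L+1}$ vertices. Taken together, these rows are a sum of $\Delta$ vectors, each of which is zero or a signed unit vector. This leaves at most $(6\Delta^{4L+1}+1)^\Delta$ choices for each $v$. □

**Proposition 4.4.** *For $m\geqslant R\geqslant100$,*

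$$\frac{\log|\mathcal M_m|}{m\log m}\leqslant\frac d2+O\Big(R^2\sqrt{\log R/\log m}\Big).$$

*Proof.* Apply Lemma 4.3 to $M-\delta I$, with $\Delta=\lceil(R+1)^2\rceil$ and $\tau$ from Corollary 4.2. The left-hand side is at most

$$d/2+O(R^2/L)+O(LR^2\log R/\log m).$$

Now take $L=\lceil100\sqrt{\log m/\log R}\,\rceil$. □

*Remark 1.* Some lower bound on $R$ is necessary. Replace each vertex of $K_4$ by $h$ vertices and each edge by a perfect matching, so that one chosen $4$-cycle becomes $h$ disjoint $4$-cycles. There are $(h!)^5$ ways to do this. Give one edge of each of these cycles the sign $-1$, and all other edges the sign $+1$. The cycles then have norm $\sqrt2$, and the other edges form a perfect matching. With $m=4h$, we get $m^{(5/4-o(1))m}$ integer matrices of norm at most $R=1+\sqrt2$. For this radius and $\delta=0$, however, $d/2=(7+2\sqrt2)/8<5/4$.

### 4.3 Constructing Many Matrices

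**Proposition 4.5.** *Let $m\geqslant R\geqslant100$, and suppose $d=s+1+\phi$ with $s$ an integer and $0\leqslant\phi\leqslant\frac12$. Put $\gamma=0$ if $\phi=0$, and $\gamma=1/d$ otherwise. Then*

$$\frac{\log|\mathcal M_m|}{m\log m}\geqslant\frac d2-\gamma-O\big(R^2\log R/\log m\big).$$

*Proof.* We may assume $m\geqslant R^8$, since otherwise a large implied constant makes the right-hand side negative.

Let $j=\lfloor2\phi(s-1)\rfloor$. Take $(s+1)(s+2)$ left vertices. Choose $j$ partitions of them into blocks of size $s+2$, and $s+1-j$ partitions into blocks of size $s+1$. For each block of each partition, add a right vertex adjacent to the members of that block. The resulting bipartite graph $G_0$ has $n_0=2(s+1)(s+2)-j\leqslant R^4$ vertices, and its average degree is

$$\bar d=\frac{2(s+1)^2(s+2)}{n_0}\geqslant s+1+\frac j{2(s+2)}\geqslant d-2\gamma.$$

For $\phi>0$, the last step uses $j\geqslant2\phi(s+2)-4$.

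**Claim 2.** *Let $\mathcal T$ be a tree in which every left vertex has $s+1$ neighbours, $j$ of degree $s+2$ and the others of degree $s+1$. Its spectral radius is at most $\rho:=2\sqrt{d-1}$.*

*Proof of Claim.* Root $\mathcal T$ at a left vertex. Assign the weight $g_v=2/\rho$ to left vertices and $g_v=\rho/(\rho^2-2q_v)$ to right vertices. Let $G_v$ be the total weight of the children of $v$. A right vertex satisfies $1/g_v+G_v=\rho$. A left vertex other than the root satisfies

$$G_v\leqslant\frac\rho2\Big(\frac{s-j}{s+2\phi}+\frac j{s+2\phi-1}\Big)\leqslant\frac\rho2,$$

because $j\leqslant2\phi(s+2\phi-1)$. So it also has $1/g_v+G_v\leqslant\rho$. The root has one more child, of weight at most $\rho/2$, so there $G_v\leqslant\rho$.

For a finitely supported vector $x$, sum the inequality $2|x_vx_w|\leqslant g_wx_v^2+x_w^2/g_w$ over all parents $v$ and their children $w$. This bounds the modulus of the adjacency form by $\rho\|x\|^2$. □

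Let $h=\lfloor m/n_0\rfloor$. Replace every vertex of $G_0$ by $h$ labelled vertices and every edge by a perfect matching, and add isolated vertices to reach $m$. This produces $(h!)^{\bar dn_0/2}$ distinct bipartite graphs. Claim 2 applies to the universal cover of each nontrivial component. By Theorem 1.1, each of these graphs has a signed adjacency matrix $B$ with $\|B\|\leqslant\rho$.

Let $\Gamma$ be diagonal, with $-1$ on the right vertices and $+1$ elsewhere. Then $B\Gamma=-\Gamma B$, so

$$(B+\delta\Gamma)^2=B^2+\delta^2I\preccurlyeq R^2I.$$

Thus $B+\delta\Gamma\in\mathcal M_m$, and different graphs give different matrices. Consequently

$$\log|\mathcal M_m|\geqslant\tfrac12\bar d\,n_0h\log(h/e)\geqslant\tfrac12\bar d\,(m-R^4)\big(\log m-O(\log R)\big).$$

The result follows because $R^4\leqslant\sqrt m$. □

### 4.4 Proof of Theorems 2.1 and 2.2

Take $R=k/2$, with $\delta=0$ for even $k$ and $\delta=\frac12$ for odd $k$. Then $d=d_k$, and $\beta\mapsto\beta-\frac k2I$ is a bijection from $\mathcal D_{kI}$ to $\mathcal M_m$. The fractional part of $d_k$ is $0$ for $k\equiv0,\pm1,4$, is $\frac14$ for $k\equiv\pm2$, and is $\frac12$ for $k\equiv\pm3\pmod 8$. Propositions 4.4 and 4.5 now give Theorem 2.1.

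We turn to Theorem 2.2. Clearly $N(m,k)\leqslant T(m,k)\leqslant N(m,k)^2$. Consider a triple counted by $T(m,k)$. From $\beta_i^2\preccurlyeq k\beta_i$ and integrality we obtain, for every $v$,

$$\sum_i\sum_w|\beta_i(v,w)|\leqslant\sum_i\beta_i^2(v,v)\leqslant k^2.\tag{7}$$

Take a skeleton of the triple, and let $F$ be its $q$-core for $q=k^2/36$. Suppose $F$ is nonempty, and put $E=\sum_v\deg v$. By (7), Section 3 applies with $\kappa=6$.

For each $i$, give an edge of $F$ the sign opposite to its entry in $\beta_i$, choosing arbitrarily if that entry is zero. Let $W_i$ be the resulting test matrix, padded with zeros. Since all these matrices are psd, $\sum_i\langle\beta_i,W_i\rangle\geqslant0$. We split this sum into three parts.

- The diagonal contributes exactly $kE$.
- On an edge $uv$ of $F$, the integers $\beta_i(u,v)$ sum to zero and are not all zero, so their moduli sum to at least $2$. By part 1 of Lemma 3.1, the edges contribute at most $-4(1-1/L)\zeta E$.
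- All other entries of $W_i$ have modulus at most $13$, by part 3 of Lemma 3.1. By (7), they contribute at most $13k^2|V(F)|\leqslant468E$.

Hence $4(1-1/L)\zeta\leqslant k+468$, and (2) gives $\bar d\leqslant k^2/16+O(k+k^2/L)$. Since $q+1\leqslant k^2/32$, inequality (6) shows that the skeleton has at most $(k^2/32+O(k+k^2/L))\,m$ edges, whether or not $F$ is empty. Lemma 4.3 with $\Delta=k^2$ and $L=\lceil100/\varepsilon\rceil$ yields

$$\log T(m,k)\leqslant\tfrac{k^2}{32}\big(1+O(1/k+\varepsilon)\big)\,m\log m.$$

Theorem 2.1 gives $\log N(m,k)\geqslant\frac{k^2}{32}(1-O(\varepsilon))\,m\log m$. This proves Theorem 2.2 when $\varepsilon$ is below a small absolute constant. For larger $\varepsilon$, it follows from $T(m,k)\leqslant N(m,k)^2$. □

### 4.5 Proof of Theorem 2.3

Take $R=2\sqrt{d-1}\geqslant100$ and $\delta=0$. Propositions 4.4 and 4.5 give the count, and the latter gives more precisely $|\mathcal M_m|\geqslant m^{dm/2}e^{-O(m)}$.

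Let $L=\lceil\sqrt{\log m}\,\rceil$ and $\eta=(\log m)^{-1/4}$, with $m$ so large that $2L\geqslant R^2$. By Lemma 4.3, the number of matrices having a skeleton with at most $(d/2-\eta)m$ edges is at most

$$m^{dm/2}\exp\big(-m(\log m)^{3/4}+O(m\sqrt{\log m})\big)=o(|\mathcal M_m|).$$

Let $M$ be any other matrix. Let $F$ be the $q$-core of one of its skeletons, with $q=R^2/9$, and let $n=|V(F)|$. Inequality (6) gives

$$(d/2-\eta)m\leqslant\tfrac12\bar dn+(q+1)(m-n).$$

As $q+1<d/2$, the core is nonempty for large $m$. By (2) and (5b), $\bar d\leqslant d+o(1)$. The displayed inequality then forces $n=m-o(m)$ and $\bar d=d+o(1)$.

Using (2) and (5b) again, we get $\|Y\|_F^2=o(m)$ and $\zeta-\sqrt{\bar d-1}=o(1)$. The function $x\sqrt{x-1}$ is strongly convex on $[2,R^2]$. Near equality in (2) therefore implies $\sum_v(\deg v-\bar d)^2=o(m)$, so all but $o(m)$ vertices of $F$ have degree exactly $d$.

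Call $v$ *good* if it has degree $d$ in $F$, its row of $Y$ is zero, and its row of $M$ vanishes outside $V(F)$. The support graph has degrees at most $R^2$. Hence all but $o(m)$ vertices are good, and all but $o(m)$ vertices have only good vertices within distance $r$. On the ball around such a vertex, $M$ coincides with the signed adjacency matrix $B$ of $F$. Since the girth of $F$ tends to infinity, part 1 follows.

A closed walk in a tree traverses each edge an even number of times, so its sign is $+1$. By part 1 and $\|M\|\leqslant R$, the moment $\frac1m\operatorname{tr}M^r$ converges in probability to the number of closed walks of length $r$ at a vertex of the $d$-regular tree. These numbers are the moments of the Kesten–McKay law [Kes59, McK81]. All the measures involved are supported in $[-R,R]$, and part 2 follows. □
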